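\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eqd}{\stackrel{d}{=}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{Identification and semiparametric estimation\\ in the jump-diffusion mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A normal variance-mean mixture is the law of a Brownian motion with drift at an independent random time. We replace the Brownian motion by a jump diffusion with an unknown L\'evy measure and leave the law of the time arbitrary. We prove that this single distribution on the line determines both the L\'evy triplet and the law of the time, up to the unit of time, provided that the jumps have tails lighter than Poisson and the process is not an exponential tilt of a symmetric one. The tail threshold is exact, and the asymmetry condition cannot be dropped. In smooth parametric submodels we construct a $\sqrt n$-consistent, asymptotically normal estimator that requires no moment or smoothness assumption on the mixing distribution. The mixing density is then recovered nonparametrically.
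\end{abstract}

\tableofcontents

\section{Introduction and set-up}

A jump-diffusion mixture is a distribution of the form
\begin{equation}\label{model}
P_{L,G}(dx)=\int_{[0,\infty)}\PP(L_t\in dx)\,G(dt),
\end{equation}
where $G\neq\delta_0$ is a probability distribution and $L$ is a real L\'evy process with characteristic exponent
\begin{equation}\label{psi}
\psi(u)=\frac{\sigma^2u^2}{2}-\ii\mu u+\int(1-e^{\ii ux})\,\nu(dx),
\end{equation}
$\nu$ being a finite measure on $\R\setminus\{0\}$. Equivalently, $P_{L,G}$ is the law of $X=L_\xi$, where the clock $\xi\sim G$ is independent of $L$. Its characteristic function is
\begin{equation}\label{cf}
\phi_X(u)=\LL_G(\psi(u)),\qquad \LL_G(w):=\E e^{-w\xi}.
\end{equation}
For $\sigma=1$ and $\nu=0$ we obtain the normal variance-mean mixtures of Barndorff-Nielsen, Kent and S{\o}rensen \cite{BNKS}. In general, \eqref{model} is the law of an increment of a time-changed L\'evy process, a standard model for asset returns, see Carr, Geman, Madan and Yor \cite{CGMY}. It also arises whenever a L\'evy process is sampled at unrecorded times. Jumps and a random clock both produce skewness and excess kurtosis, and the question of this paper is whether a sample from \eqref{model} can tell them apart.

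For a known process $L$ the distribution $G$ is identifiable (Sauri and Veraart \cite{SV}), and its density can be estimated by Mellin inversion (Belomestny and Schoenmakers \cite{BS}). For an unknown $L$, the semiparametric theory has been developed in the Brownian case. Korsholm \cite{Kor} studied likelihood-based and efficient estimation there. Belomestny and Panov \cite{BP}, whose paper is our starting point, observed that the density of a normal variance-mean mixture satisfies $p(x)=e^{2\mu x}p(-x)$ for every $G$. From this relation they derived a $\sqrt n$-consistent estimator of $\mu$, which they substituted into a Mellin estimator of the mixing density.

When $\nu$ is unknown as well, \eqref{cf} is one equation for two unknown functions. Belomestny \cite[Section 2.3]{B11} pointed out that in dimension one the problem is in general not identifiable, because a subordination can be attributed either to the process or to the clock. He therefore worked with at least two independent components driven by one clock. Another way out is to use high-frequency data, as in Figueroa-L\'opez \cite{FL}. The closest uniqueness result for a single univariate law that we know of is due to Klonecki \cite{Klo}. It concerns compound Poisson processes with finitely many positive integer jump sizes, and it requires $G$ to have an entire characteristic function.

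Our main result is that the one-dimensional problem is nevertheless identifiable in a large nonparametric class, with no condition on $G$. If the tails of the L\'evy measure are lighter than $e^{-Ar\log r}$ for every $A$, and $L$ is a jump diffusion which is not an exponential tilt of a symmetric process, then $P_{L,G}$ determines $(\mu,\sigma,\nu,G)$ up to the unit of time. No fixed value of $A$ suffices. We also show that, in smooth parametric submodels, the unknown clock does not affect the rate: the drift and all the jump parameters can be estimated at rate $\sqrt n$. The estimating equations come from L\'evy bridges, and in the Brownian case they take the form used in \cite{BP}. The proofs rest on the factorization of entire functions under composition.

Section~\ref{sec:id} contains the identification theorem. Estimators of $L$ are constructed in Section~\ref{sec:L}, and the mixing density is treated in Section~\ref{sec:G}. Section~\ref{sec:ex} specializes the results to the Merton model. The proofs are collected in Section~\ref{sec:pr}.

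\section{Identification of $L$ and $G$}\label{sec:id}

Call a finite signed measure $\rho$ \emph{light} if
\begin{equation}\label{light}
\lim_{r\to\infty}\frac{\log|\rho|(\{|x|>r\})}{r\log r}=-\infty ,
\end{equation}
and denote by $\J$ the class of processes \eqref{psi} with $\sigma\ge0$ and light $\nu$. This class allows all bounded jump laws and all jump laws with tails $O(\exp(-r^{1+\varepsilon}))$, with or without a density. For $L\in\J$ the cumulant function
\[
\kappa(\lambda):=-\psi(-\ii\lambda)=\frac{\sigma^2\lambda^2}{2}+\mu\lambda+\int(e^{\lambda x}-1)\,\nu(dx)
\]
is entire. We use the non-degeneracy condition
\begin{equation}\label{nd}
\text{the paths of $L$ are not monotone, and }(\sigma,\mu)\ne(0,0).
\end{equation}
It holds automatically if $\sigma>0$. Under \eqref{nd}, the function $\kappa$ is strictly convex on $\R$ and attains its minimum there, and $|\kappa(\ii y)|\to\infty$ as $|y|\to\infty$.

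To see where the information about $L$ comes from, note that $\E e^{\lambda X}=\E e^{\xi\kappa(\lambda)}$ is a strictly increasing function of $\kappa(\lambda)$ wherever it is finite. On that range, the law of $X$ tells us which two points $\lambda$ share a value of $\kappa$, whatever $G$ is. For a Brownian motion with drift this pairing is the reflection about $-\mu$. We say that $L$ is \emph{tilted symmetric} with centre $c\in\R$ if the pairing is a reflection, that is, if
\[
\kappa(c+\lambda)=\kappa(c-\lambda)\quad\text{for all }\lambda .
\]
For $\sigma=1$ we have $\kappa(c+\ii y)-\kappa(c-\ii y)=2\ii(c+\mu)y+2\ii\int\sin(yx)e^{cx}\nu(dx)$. Hence $L$ is tilted symmetric exactly when the measure $e^{-\mu x}\nu(dx)$ is symmetric, and then $c=-\mu$. A reflection carries a single parameter. In all other cases the pairing is nonlinear, and the model becomes rigid.

\begin{thm}\label{thm:id}
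Let $L,\widetilde L\in\J$, where $L$ satisfies \eqref{nd}. Let $G\ne\delta_0$ and $\widetilde G$ be arbitrary probability distributions on $[0,\infty)$ such that $P_{L,G}=P_{\widetilde L,\widetilde G}$.
\begin{enumerate}
\item[(i)] If $L$ is not tilted symmetric, then there is a constant $c>0$ such that
\[
(\widetilde\mu,\widetilde\sigma^2,\widetilde\nu)=(c\mu,c\sigma^2,c\nu),\qquad \widetilde\xi\eqd\xi/c,
\]
where $\xi\sim G$ and $\widetilde\xi\sim\widetilde G$. In particular, $\sigma=\widetilde\sigma=1$ implies $(\widetilde\mu,\widetilde\nu,\widetilde G)=(\mu,\nu,G)$.
\item[(ii)] If $L$ is tilted symmetric, then so is $\widetilde L$, with the same centre.
\end{enumerate}
\end{thm}

The clock may be discrete or heavy-tailed, and $X$ need not have a finite mean. The theorem also covers $\sigma=0$, for instance a classical risk process with bounded claims. Monotone processes have to be excluded, since for an increasing $L$ one can take $\widetilde L_t=t$ and $\widetilde\xi=X$. The next statement shows that the threshold in \eqref{light} is exact and that (i) does not extend to all tilted symmetric processes.

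\begin{prop}\label{prop:sharp}
In each of the following cases there are processes $L,\widetilde L$ of the form \eqref{psi}, with $\sigma=\widetilde\sigma=1$ and $\nu\ne\widetilde\nu$, such that every mixture $P_{\widetilde L,\widetilde G}$ is also a mixture $P_{L,G}$.
\begin{enumerate}
\item[(i)] Neither process is tilted symmetric, and both L\'evy measures give mass at most $e^{-Ar\log r}$ to $\{|x|>r\}$ for large $r$. Here $A>0$ can be prescribed arbitrarily.
\item[(ii)] Both processes belong to $\J$, and $L$ is a Brownian motion with drift.
\end{enumerate}
\end{prop}

\section{Estimation of $L$}\label{sec:L}

From now on we fix the unit of time by setting $\sigma=1$. We assume the following sampling scheme.
\begin{enumerate}
\item[(S)] Given nonnegative random variables $\xi_1,\xi_2,\ldots$, the observations $X_1,X_2,\ldots$ are independent, and $X_k$ has the law of $L_t$ at $t=\xi_k$. Almost surely, $G_n:=n^{-1}\sum_{k\le n}\delta_{\xi_k}$ converges weakly to a non-random probability distribution $G\ne\delta_0$ on $[0,\infty)$.
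\end{enumerate}
This includes i.i.d.\ samples from \eqref{model}. It also includes low-frequency increments of $L$ under any independent, non-trivial time change with stationary ergodic increments. Below $X\sim P_{L,G}$, $\phi_n(u):=n^{-1}\sum_{k\le n}e^{\ii uX_k}$, and $\|\cdot\|$ is the norm of $L^2[1,2]$.

Fix a continuous function $\omega\ge0$ with $\omega(r)/(r\log r)\to\infty$, and put $\|\rho\|_\omega:=\int e^{\omega(|x|)}|\rho|(dx)$. Measures with a finite norm are light. Let $\J(\omega,\Lambda)$ consist of the processes with $\sigma=1$, $|\mu|\le\Lambda$ and $\|\nu\|_\omega\le\Lambda$. In the spirit of Neumann and Rei\ss{} \cite{NR}, choose $\widehat L_n\in\J(\omega,\Lambda)$ and a probability distribution $\widehat G_n$ on $[0,\infty)$ that minimize $\|\phi_n-\LL_{\widehat G_n}\circ\widehat\psi_n\|$ up to an error $1/n$.

\begin{thm}\label{thm:cons}
Assume (S), and let $L\in\J(\omega,\Lambda)$ not be tilted symmetric. Then, almost surely, $\widehat\mu_n\to\mu$, $x^2\widehat\nu_n(dx)\to x^2\nu(dx)$ weakly, and $\widehat G_n\to G$ weakly.
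\end{thm}

To obtain a rate, we look for equations that do not involve $G$. Let $p_s$ be the density of $L_s$, $s>0$. Fourier inversion and integration by parts give
\begin{equation}\label{w}
x\,p_s(-x)=\frac{\ii}{2\pi}\int_\R e^{\ii ux}\,\partial_u\big(e^{-s\psi(u)}\big)\,du .
\end{equation}
In particular, this function of $x$ is bounded and continuous. For every $t\ge0$ it follows that
\begin{equation}\label{bridge}
\E\big[L_t\,p_s(-L_t)\big]=-\frac{\ii s}{2\pi}\int_\R\psi'(u)e^{-(s+t)\psi(u)}\,du=0 .
\end{equation}
This is the classical fact that a L\'evy bridge from $0$ to $0$ is centred, see Mansuy and Yor \cite{MY}. For a Brownian motion with drift, $xp_s(-x)$ is $e^{-\mu x}$ times an odd function, which is the form of the estimating function in \cite{BP}.

Now consider a family $(\mu_\theta,\nu_\theta)$ indexed by a compact set $\Theta\subset\R^d$, with the true value $\theta_0$ in its interior.
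\begin{enumerate}
\item[(R)] With respect to the norm $|\mu|+\|\nu\|_\omega$, the map $\theta\mapsto(\mu_\theta,\nu_\theta)$ is continuous and injective on $\Theta$ and continuously differentiable near $\theta_0$. Its derivative at $\theta_0$ is injective.
\end{enumerate}
This condition concerns the parametrization only and makes no reference to the clock. Motivated by \eqref{bridge}, set
\[
W_n(\theta,s):=\frac1n\sum_{k=1}^nX_k\,p_{\theta,s}(-X_k),\qquad s\in[1,2].
\]
We do not know whether the equations $\E[Xp_{\theta,s}(-X)]=0$ can have roots far from $\theta_0$. To discard any such roots, put
\[
D_n(\theta):=\inf_{\widetilde G}\|\phi_n-\LL_{\widetilde G}\circ\psi_\theta\|,\qquad
\Theta_n:=\Big\{\theta\in\Theta:\ D_n(\theta)\le\min_\Theta D_n+n^{-1/4}\Big\},
\]
where the infimum over probability distributions $\widetilde G$ is a convex problem. Let $\widehat\theta_n$ be a measurable minimizer of $\|W_n(\theta,\cdot)\|$ over $\Theta_n$. Finally, define
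\[
J(s):=\E\big[X\,\nabla_\theta p_{\theta_0,s}(-X)\big],\qquad
\zeta(x):=\int_1^2J(s)\,x\,p_{\theta_0,s}(-x)\,ds,
\]
\[
A:=\int_1^2J(s)J(s)^\top ds,\qquad B:=\E\big[\zeta(X)\zeta(X)^\top\big].
\]

\begin{thm}\label{thm:clt}
Assume (S) and (R), and let the true process not be tilted symmetric. Then the matrix $A$ is positive definite, and
\[
\sqrt n\,(\widehat\theta_n-\theta_0)\xrightarrow{\ d\ }\NN\big(0,A^{-1}BA^{-1}\big).
\]
\end{thm}

In results on moment estimators, identifiability and the rank condition are usually hypotheses. Here both are proved, for every $G\ne\delta_0$. We make no claim of semiparametric efficiency.

\section{Estimation of $G$ with unknown $L$}\label{sec:G}

Suppose that $G$ has a density $g$ with Mellin transform $\M[g](z)=\E\xi^{z-1}$, and that $\M[g](\gamma_0)<\infty$ for some $0<\gamma_0<\gamma<1$. As in \cite{BS,BP}, we start from the representation
\begin{equation}\label{mellin}
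\M[g](z)=\frac1{\Gamma(1-z)}\int_0^\infty\phi_X(u)\,\psi(u)^{-z}\psi'(u)\,du,\qquad z=\gamma+\ii v,
\end{equation}
with the principal branch of the power. Replacing $\psi$ by $\widehat\psi:=\psi_{\widehat\theta_n}$ leads to the estimator
\[
\widehat g_n(x):=\frac1{2\pi}\int_{-V_n}^{V_n}\frac{x^{-\gamma-\ii v}}{\Gamma(1-\gamma-\ii v)}
\int_{1/U_n}^{U_n}\phi_n(u)\,\widehat\psi(u)^{-\gamma-\ii v}\,\widehat\psi'(u)\,du\,dv .
\]

\begin{thm}\label{thm:g}
In the setting of Theorem~\ref{thm:clt}, let the $\xi_k$ be i.i.d.\ with a continuous density $g$ on $(0,\infty)$ as above, and let $\M[g](\gamma+\ii\,\cdot)$ be integrable. Put $\eta=\min\{1-\gamma,2(\gamma-\gamma_0)\}/16$, $U_n=n^{1/16}$ and $V_n=(\eta/8)\log n$. Then
\[
\sup_{x>0}x^\gamma|\widehat g_n(x)-g(x)|\le\frac1{2\pi}\int_{|v|>V_n}|\M[g](\gamma+\ii v)|\,dv+O_P(n^{-\eta/2}).
\]
\end{thm}

If $\int|v|^\beta|\M[g](\gamma+\ii v)|\,dv<\infty$, the error is $O_P(\log^{-\beta}n)$. This is the order obtained in \cite{BS} for a known L\'evy process and in \cite{BP} for a Brownian motion with unknown drift. If $\M[g]$ decays exponentially, the rate is polynomial, and we have not tried to optimize its exponent.

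\section{Example}\label{sec:ex}

In the Merton model the jumps arrive with intensity $\alpha>0$ and have the law $\NN(m,\tau^2)$, $\tau>0$. Thus $\theta=(\mu,\alpha,m,\tau^2)$, and the estimating functions are explicit:
\[
x\,p_{\theta,s}(-x)=x\sum_{k=0}^\infty e^{-\alpha s}\frac{(\alpha s)^k}{k!}\,\varphi_{\NN(\mu s+km,\;s+k\tau^2)}(-x),
\]
where $\varphi$ denotes the normal density. The derivatives of the L\'evy density in $\alpha$, $m$ and $\tau^2$ are one Gaussian density multiplied by polynomials of degrees $0$, $1$ and $2$. Hence (R) holds with $\omega(r)=r^{3/2}$. The measure $e^{-\mu x}\nu(dx)$ is proportional to $\NN(m-\mu\tau^2,\tau^2)$, so the process is tilted symmetric if and only if $m=\mu\tau^2$. Off this hypersurface, all four parameters can be estimated at rate $\sqrt n$ under an arbitrary clock. On it, $L$ is a Brownian motion with drift run with the clock $t+\tau^2N_t$, where $N$ is a Poisson process. Then \eqref{model} is a normal variance-mean mixture, and we are back in the setting of \cite{BP}.

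\section{Proofs}\label{sec:pr}

The letter $C$ denotes positive constants that may change from line to line.

\subsection{Auxiliary results on entire functions}

Write $M(r,F)=\max_{|z|\le r}|F(z)|$. Call an entire function $F$ \emph{tame} if $\log M(r,F)\le e^{o(r)}$, and call it \emph{of positive type} if $\limsup_{r\to\infty}r^{-1}\log M(r,F)\in(0,\infty]$. Tame functions form an algebra.

The function $\lambda\mapsto\int e^{\lambda x}\rho(dx)$ is tame for every light $\rho$. Indeed, for each $A\ge1$ there is $k_A$ such that $|\rho|(\{|x|>k\})\le(k!)^{-A}$ for $k\ge k_A$, and so
\[
\int e^{r|x|}|\rho|(dx)\le Ce^{rk_A}+e^r\sum_{k\ge0}\Big(\frac{e^{rk/A}}{k!}\Big)^A\le Ce^{rk_A}+\exp\big(r+Ae^{r/A}\big).
\]
In particular, $\kappa$ is tame for $L\in\J$.

The first lemma turns a local coincidence of two entire functions into a global factorization. Its idea is not new: see the theorem of Stephenson \cite{Ste} on functions sharing a level curve, and the work of Eremenko and Rubel \cite{ER} on common right factors.

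\begin{lem}\label{lem:factor}
Let $\chi_1,\chi_2$ be entire, with $\chi_1$ non-constant. There are $S\in\{\C,\C\setminus\{0\}\}$, a holomorphic map $H:\C\to S$ and holomorphic functions $F_1,F_2$ on $S$ such that $\chi_j=F_j\circ H$. Moreover, $H\circ a_1=H\circ a_2$ whenever $a_1,a_2$ are non-constant holomorphic functions on a disc with $\chi_j\circ a_1=\chi_j\circ a_2$ for $j=1,2$.
\end{lem}

\begin{proof}
A function element is an injective holomorphic germ $t\mapsto\pi(t)\in\C^2$ at $t=0$ with a non-constant first component, taken up to a biholomorphic change of parameter. Function elements form a Hausdorff complex manifold of dimension one, with $t$ as a local coordinate \cite[\S\S2--3]{Weyl}.

Let $q=(q_1,q_2)$ be holomorphic near $\lambda_0$, with $q_1$ non-constant. In a suitable coordinate $s$ we have $q_1=q_1(\lambda_0)+s^m$ and $q_2=\sum c_ks^k$. Put $t=s^e$, where $e$ is the greatest common divisor of $m$ and of all $k\ge1$ with $c_k\ne0$. Then $q=\pi(t)$ with an injective germ $\pi$. The element $\widehat q(\lambda_0):=[\pi]$ depends only on the image germ of $q$. The map $\widehat q$ is holomorphic, and $\widehat{q\circ a}=\widehat q\circ a$ for non-constant holomorphic $a$.

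Take $q=(\chi_1,\chi_2)$, $H=\widehat q$, $S=H(\C)$ and $F_j([\pi])=\pi_j(0)$. All the stated identities follow. The Riemann surface $S$ is not compact, because $F_1$ is non-constant. By Liouville's theorem its universal cover is not a disc. By uniformization, $S$ is therefore isomorphic to $\C$ or $\C\setminus\{0\}$.
\end{proof}

The next lemma is where the positivity of the L\'evy measure enters.

\begin{lem}\label{lem:right}
Let $L\in\J$ satisfy \eqref{nd} and not be tilted symmetric. Then $\kappa$ is not periodic. If $\kappa=F\circ H$ with entire $F$ and $H$, then $H$ is affine or of positive type.
\end{lem}

\begin{proof}
\textbf{1.} If $\varpi$ is a period of $\kappa$, then so are $\overline\varpi$ and $2\Re\varpi$. Strict convexity gives $\Re\varpi=0$, and $|\kappa(\ii y)|\to\infty$ then gives $\varpi=0$.

For $v>0$, let $\lambda_v\in\{-v,v\}$ maximize $\kappa$ on $[-v,v]$. Since $\nu\ge0$ and $\kappa$ is strictly convex,
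\begin{equation}\label{ridge}
\Re\kappa(\lambda)\le\kappa(\Re\lambda)<\kappa(\lambda_v),\qquad|\Re\lambda|<v .
\end{equation}

\textbf{2.} Suppose that $H$ is a polynomial of degree $k\ge2$. If $k=2$, then $\kappa$ is symmetric about some $c\in\C$, and hence also about $\overline c$. So $\kappa$ is invariant under translation by $2(c-\overline c)$. This forces $c\in\R$, contrary to the assumption. If $k\ge3$, the equation $H(\lambda)=H(\lambda_v)$ has a root $\lambda=e^{2\pi\ii/k}\lambda_v+O(1)$ as $v\to\infty$. For large $v$ this contradicts \eqref{ridge}.

\textbf{3.} It remains to exclude a transcendental $H$ with $N(r):=\log M(r,H)=o(r)$. By \eqref{ridge}, $H$ maps the strip $|\Re\lambda|<v$ into a component of $\{\Re F<\kappa(\lambda_v)\}$. This component omits $H(\lambda_v)$, and it is simply connected by the maximum principle. The Schwarz lemma and Koebe's one-quarter theorem, applied on the disc $|\lambda-\ii y|<v$, give
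\[
v\,|H'(\ii y)|\le4\,|H(\ii y)-H(\lambda_v)|,\qquad y\in\R .
\]
Integrating this differential inequality from $y=0$, we get
\begin{equation}\label{axis}
\log|H(\ii y)|\le N(v)+2+4|y|/v,\qquad y\in\R,\quad v>0.
\end{equation}
Since $N(r)=o(r)$, for $0<p<1$ and $c_2\ge0$ we have the implication
\begin{equation}\label{PL}
\log|H(\ii y)|\le c_1+c_2|y|^p\ \text{ on }\R\quad\Longrightarrow\quad N(r)\le c_1+\frac{c_2\,r^p}{\cos(\pi p/2)} .
\end{equation}
To see this, apply the Phragm\'en--Lindel\"of theorem to $H(\pm\lambda)\exp(-c_2\lambda^p/\cos(\pi p/2))$ in the right half-plane. Taking $v=1+|y|^{1/2}$ in \eqref{axis} and $p=1/2$ in \eqref{PL}, we obtain $N(r)=O(r^{1/2})$.

\textbf{4.} By the three-circles theorem, $D(r):=N(2r)-N(r)$ is nondecreasing. It tends to infinity because $H$ is transcendental. On the other hand, $D(r)r^{-2/3}\to0$. Maximizing the latter function over half-lines, we find arbitrarily large $v$ such that $D(tv)\le t^{2/3}D(v)$ for all $t\ge1$. Summation over dyadic scales gives
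\[
N(tv)-N(v)\le Ct^{2/3}D(v),\qquad t>0,
\]
with an absolute constant $C$. Combining this with \eqref{axis} for $t=|y|/v$, we get
\[
\log|H(\ii y)|-N(v)\le2+\min\{4t,\;Ct^{2/3}D(v)\}\le2+CD(v)^{1/2}t^{5/6}.
\]
Now \eqref{PL} with $p=5/6$ and $r=2v$ yields $D(v)\le2+CD(v)^{1/2}$. This contradicts $D(v)\to\infty$.
\end{proof}

We shall use the theorem of P\'olya \cite{Pol}: there is an absolute constant $c_0>0$ such that $M(r,Q\circ H)\ge M(c_0M(r/2,H),Q)$ for all entire $Q,H$ with $H(0)=0$. After a translation, it gives the following consequence.
\begin{enumerate}
\item[(P)] If $H$ is of positive type, $Q,R$ are entire, and $Q\circ H$ and $R\circ H$ are tame, then there is no $\varepsilon>0$ such that $\log^+M(r,Q)+\log^+M(r,R)\ge r^\varepsilon$ for all large $r$.
\end{enumerate}

\begin{lem}\label{lem:common}
Let $L$ be as in Lemma~\ref{lem:right} and let $\chi$ be tame. Suppose that $\kappa\circ a_1=\kappa\circ a_2$ and $\chi\circ a_1=\chi\circ a_2$ for two different non-constant holomorphic functions $a_1,a_2$ on a disc. Then $\kappa=F_1\circ H$ and $\chi=F_2\circ H$, where $F_1,F_2,H$ are entire and $H$ is of positive type. Moreover, $H(\ii y)\to\infty$ as $y\to+\infty$.
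\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:factor} to $(\kappa,\chi)$. Suppose that $S=\C\setminus\{0\}$. Then $H=e^K$ with an entire $K$, and $\kappa=(F_1\circ\exp)\circ K$. Since $\kappa$ is not periodic, $K$ is not affine, so it is of positive type by Lemma~\ref{lem:right}. Cauchy's inequality for a non-zero Laurent coefficient of $F_1$ of non-zero index gives $\log M(r,F_1\circ\exp)\ge r/2$ for large $r$. This contradicts (P), and hence $S=\C$.

As $H\circ a_1=H\circ a_2$, the function $H$ is not affine, and so it is of positive type. The last claim follows from $|F_1(H(\ii y))|=|\kappa(\ii y)|\to\infty$.
\end{proof}

\begin{lem}\label{lem:curves}
Let $H$ be of positive type, and let $Q,R$ be entire functions such that $Q\circ H$ and $R\circ H$ are tame. Suppose that there are curves $\ell_1,\ell_2$ tending to infinity with
\[
|R|\le C(1+|Q|)\ \text{ on }\ell_1,\qquad|Q|^2\le|R|\ \text{ on }\ell_2 .
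\]
Then $Q$ is constant. In particular, taking $R=Q^2$, the function $Q$ is constant if it is bounded on a curve tending to infinity.
\end{lem}

\begin{proof}
We use Beurling's estimate \cite[Section 3.8]{Law}: if a curve joins $\{|z|\le r\}$ to $\{|z|=Kr\}$, then a planar Brownian motion started in $\{|z|\le r\}$ reaches $\{|z|=Kr\}$ before meeting the curve with probability at most $CK^{-1/2}$, where $C$ is absolute. Fix $K>1$ such that this bound is at most $1/8$.

Put $q_1(r)=\log^+M(r,Q)$ and $q_2(r)=\log^+M(r,R)$. Optional stopping for the subharmonic functions $\log^+|Q|$ and $\log^+|R|$ gives, for large $r$,
\[
q_1(r)\le\tfrac12q_2(Kr)+\tfrac18q_1(Kr),\qquad q_2(r)\le C+q_1(Kr)+\tfrac18q_2(Kr).
\]
Hence $q:=3q_1+2q_2$ satisfies $q(r)\le C+\frac78q(Kr)$. If $Q$ is not constant, then $q(r)\to\infty$, so $q(Kr)\ge\frac{11}{10}q(r)$ for large $r$. Thus $q_1(r)+q_2(r)\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$, contrary to (P).
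\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

\textbf{1.} We use the index $1$ for $(L,G)$ and the index $2$ for $(\widetilde L,\widetilde G)$. For real $\lambda$,
\[
\E e^{\xi_1\kappa_1(\lambda)}=\E e^{\lambda X}=\E e^{\xi_2\kappa_2(\lambda)}\in(0,\infty].
\]
Comparing these quantities with $1$, we see that $G_2\ne\delta_0$ and that $\kappa_1(\lambda)$ and $\kappa_2(\lambda)$ have the same sign for every real $\lambda$. The functions $f_j(w):=\E e^{w\xi_j}$ are holomorphic for $\Re w<0$, and they are real with a positive derivative on $(-\infty,0)$.

Given entire functions $F_1,F_2$, call a point $z$ \emph{matched} for $(F_1,F_2)$ if $F_1(z),F_2(z)\in(-\infty,0)$ and $f_1\circ F_1=f_2\circ F_2$ in a neighbourhood of $z$. Near such a point,
\begin{equation}\label{h}
F_2=h\circ F_1,\qquad h=f_2^{-1}\circ f_1,
\end{equation}
where $h$ is holomorphic near $F_1(z)$, and real and increasing on the real line.

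\textbf{2.} Let $\lambda_*$ be the point where $\kappa_1$ attains its minimum on $\R$. Since $\kappa_1''(\lambda_*)>0$, there is a holomorphic function $a(z)=\lambda_*+\ii\beta z+O(z^2)$, with $\beta>0$, such that
\[
\kappa_1(a(z))=\kappa_1(\lambda_*)-z^2,\qquad a(-\overline z)=\overline{a(z)}
\]
near $0$. We claim that $(\kappa_1,\kappa_2)$ has a matched point and that
\begin{equation}\label{even}
\kappa_2(a(z))=\kappa_2(a(-z))\quad\text{near }0 .
\end{equation}
If $\lambda_*\ne0$, then $\kappa_1(\lambda_*)$ and $\kappa_2(\lambda_*)$ are negative. The identity $f_1\circ\kappa_1=f_2\circ\kappa_2$ holds on a real interval around $\lambda_*$, hence in a disc. So $\lambda_*$ is matched, and \eqref{even} follows from \eqref{h}.

Let $\lambda_*=0$. Then $\kappa_2>0$ on $\R\setminus\{0\}$, so $\kappa_2'(0)=0$. The process $\widetilde L$ is thus not deterministic, and $\kappa_2''(0)>0$. For small $\varepsilon$, both $\Re\kappa_j$ are negative in the sector $\{0<|\lambda|<\varepsilon,\ |\arg\lambda-\pi/2|<\pi/8\}$. By \eqref{cf}, the identity $f_1\circ\kappa_1=f_2\circ\kappa_2$ holds on the imaginary axis, and hence in this sector. For small $z>0$ the point $a(z)$ lies in the sector, and
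\[
\kappa_2(a(z))=-x+\ii y,\qquad x\sim\tfrac12\kappa_2''(0)\beta^2z^2,\qquad y=O(z^3).
\]
The number $f_2(-x+\ii y)=f_1(-z^2)$ is real. If $y\ne0$ along a sequence $z\downarrow0$, then
\[
0=\int e^{-xt}\,\frac{\sin(yt)}y\,G_2(dt)\ge\int_{t\le\pi/|y|}e^{-xt}\,\frac{\sin(yt)}y\,G_2(dt)-\frac{e^{-\pi x/|y|}}{|y|}.
\]
The last term tends to $0$, because $x/|y|\ge C^{-1}|y|^{-1/3}$. The remaining integrand is nonnegative, and Fatou's lemma gives $0\ge\int t\,G_2(dt)$, which is false. Thus $\kappa_2(a(z))$ is real and negative for small $z>0$, and $a(z)$ is matched. Since $\kappa_2(a(-z))=\overline{\kappa_2(a(z))}$ for real $z$, we also get \eqref{even}.

If $L$ is tilted symmetric, its centre is $\lambda_*$ and $a(-z)=2\lambda_*-a(z)$. Then \eqref{even} proves (ii).

\textbf{3.} Now assume that $L$ is not tilted symmetric. Lemma~\ref{lem:common}, applied with $\chi=\kappa_2$, $a_1(z)=a(z)$ and $a_2(z)=a(-z)$, gives
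\[
\kappa_1=F_1\circ H,\qquad\kappa_2=F_2\circ H,
\]
where $H$ is of positive type and the curve $\ell_1:=\{H(\ii y):y\ge0\}$ tends to infinity. Since $H$ is an open map, it sends a matched point for $(\kappa_1,\kappa_2)$ to a matched point $z_0$ for $(F_1,F_2)$.

We construct a second curve. In local coordinates $F_1$ is a power map, so paths can be lifted locally through $F_1$. Let $z(t)$, $0\le t<t_\infty$, be a maximal continuous path with
\[
z(0)=z_0,\qquad F_1(z(t))=F_1(z_0)-t .
\]
Then $z(t)\to\infty$ as $t\uparrow t_\infty$. This is clear if $t_\infty=\infty$. Otherwise the cluster set of the path on the Riemann sphere is a connected subset of the countable set $F_1^{-1}(F_1(z_0)-t_\infty)\cup\{\infty\}$, hence a single point. A finite limit would allow us to extend the path.

Every point of this path is matched. Indeed, by \eqref{h}, the property holds on a relatively open set of parameters, on which $F_2(z(t))$ is real and locally decreasing. If it holds on $[0,t_1)$ with $0<t_1<t_\infty$, then $F_2(z(t_1))\le F_2(z_0)<0$. Both functions $f_j\circ F_j$ are then holomorphic in a disc around $z(t_1)$ and agree on an open subset of it, so $z(t_1)$ is matched too. We have obtained a curve $\ell_2$ tending to infinity on which $F_1$ and $F_2$ are real and negative.

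\textbf{4.} Since the L\'evy measures are finite,
\[
\kappa_j(\ii y)=-\sigma_j^2y^2/2+\ii\mu_jy+O(1),\qquad y\in\R .
\]
If $\sigma_1=\sigma_2=0$, put $(j,k)=(1,2)$ and $c=\mu_2/\mu_1$. Otherwise choose $\{j,k\}=\{1,2\}$ with $\sigma_j>0$ and put $c=\sigma_k^2/\sigma_j^2$. The function $Q:=F_k-cF_j$ satisfies
\[
Q(H(\ii y))=\ii\delta y+O(1)
\]
with a real $\delta$, and $\delta=0$ in the first case.

If $\delta=0$, then $Q$ is bounded on $\ell_1$. If $\delta\ne0$, set
\[
R:=Q^2-2\delta^2\sigma_j^{-2}F_j .
\]
The quadratic terms cancel on $\ell_1$, so $R(H(\ii y))=O(1+y)$ and $|R|\le C(1+|Q|)$ there. On $\ell_2$ the function $Q$ is real and $F_j<0$, so $R\ge|Q|^2$. In both cases Lemma~\ref{lem:curves} shows that $Q$ is constant. As $\kappa_1(0)=\kappa_2(0)=0$, the two cumulant functions are proportional. They have the same sign, so after renaming the constant we have $\kappa_2=c\kappa_1$ with $c>0$.

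Finally, at a matched point we get $f_1(w)=f_2(cw)$ for $w$ in an open set, and therefore for all $w$ with $\Re w<0$. Hence $\xi_1\eqd c\,\xi_2$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $L$ have $\sigma=1$, and let $N$ be an independent standard Poisson process. The process $\widetilde L_t:=L_{t+N_t}$ has the exponent $\psi+1-e^{-\psi}$. It has the same $\mu$ and $\sigma$ as $L$, and $\widetilde\nu=\nu+\PP(L_1\in\cdot)$. For any independent $\widetilde\xi$ we have $\widetilde L_{\widetilde\xi}=L_\xi$ with $\xi=\widetilde\xi+N_{\widetilde\xi}$. Taking $\nu=0$ gives $\widetilde\nu=\NN(\mu,1)$ and proves (ii).

For (i), take $\nu=\delta_b$ with $b=1/(2A)$. Then $L$ is not tilted symmetric. Neither is $\widetilde L$, because on the real line $\widetilde\kappa=\kappa+e^\kappa-1$ is a strictly increasing function of $\kappa$. For $\lambda=b^{-1}\log r$ we have $\kappa(\pm\lambda)=O(r)$, and the Chernoff bound gives $\PP(|L_1|>r)\le\exp(-2Ar\log r+O(r))$. \qed

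\subsection{Proof of Theorem~\ref{thm:cons}}

Given the clock, $\phi_n(u)$ is an average of independent bounded variables, and its mean is $\LL_{G_n}(\psi(u))$. By Hoeffding's inequality and (S), $\phi_n(u)\to\phi_X(u)$ almost surely for each $u$. By Fubini's theorem and dominated convergence, $\|\phi_n-\phi_X\|\to0$ almost surely. We work on this event and prove the conclusion for any sequence $(\widehat L_n,\widehat G_n)$ with $\widehat L_n\in\J(\omega,\Lambda)$ and
\begin{equation}\label{fit}
\|\phi_n-\LL_{\widehat G_n}\circ\widehat\psi_n\|\to0 .
\end{equation}
Our estimators satisfy \eqref{fit}, since the true pair is admissible.

Every subsequence has a further subsequence along which $\widehat\mu_n\to\widetilde\mu$, $\widehat\nu_n\to\widetilde\nu$ weakly on $\R$, and $\widehat G_n\to\widetilde G$ weakly on $[0,\infty]$. We have $\|\widetilde\nu\|_\omega\le\Lambda$, and $x^2\widehat\nu_n\to x^2\widetilde\nu$ weakly by uniform integrability. An atom of $\widetilde\nu$ at $0$ affects neither $x^2\widetilde\nu$ nor the limiting exponent $\widetilde\psi$, and we discard it. Since $\Re\widehat\psi_n\ge1/2$ on $[1,2]$, passing to the limit in \eqref{fit} gives
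\[
\int_{[0,\infty)}e^{-t\widetilde\psi(u)}\,\widetilde G(dt)=\phi_X(u),\qquad u\in[1,2].
\]
Both sides are real-analytic on $(0,\infty)$, so they agree there. Letting $u\downarrow0$ shows that $\widetilde G(\{\infty\})=0$. Hence $P_{\widetilde L,\widetilde G}=P_{L,G}$, and Theorem~\ref{thm:id} identifies the limit as $(\mu,\nu,G)$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

\textbf{1.} Write $\psi=\psi_{\theta_0}$ and $\mu=\mu_{\theta_0}$. We have $\Re\psi_\theta(u)\ge u^2/2$. The exponent and its derivative in $u$ depend affinely on $(\mu_\theta,\nu_\theta)$, with Lipschitz constant $C(1+|u|)$. By \eqref{w} and (R), the function $xp_{\theta,s}(-x)$ and its gradient in $\theta$ are therefore bounded, continuous in $x$, and continuous in $\theta$ near $\theta_0$ uniformly in $(s,x)\in[1,2]\times\R$.

Suppose that $e^\top Ae=0$ for some $e\ne0$, and put
\[
\chi(u):=e^\top\nabla_\theta\psi_{\theta_0}(u)=-\ii\delta u+\int(1-e^{\ii ux})\,\rho(dx).
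\]
By (R), $\rho$ is a light measure on $\R\setminus\{0\}$ and $(\delta,\rho)\ne0$, so $\chi\not\equiv0$. Differentiating \eqref{w} in $\theta$, taking the expectation at $x=L_t$ and integrating by parts, we find
\[
\E\big[L_t\,e^\top\nabla_\theta p_{\theta_0,s}(-L_t)\big]=-\frac{\ii s}{2\pi}\int_\R t\,e^{-(s+t)\psi(u)}\chi(u)\psi'(u)\,du .
\]
For fixed $s>0$ the integrand is at most $Ct|u|e^{-tu^2/2}$ in modulus, and the integral of this bound is bounded in $t$. We may thus integrate with respect to $G$:
\[
e^\top J(s)=\frac{\ii s}{2\pi}\,I(s),\qquad I(s):=\int_\R e^{-s\psi(u)}\LL_G'(\psi(u))\,\chi(u)\,\psi'(u)\,du .
\]
The function $I$ is holomorphic for $\Re s>0$ and vanishes on $[1,2]$. Hence $I(s)=0$ for all $s>0$.

\textbf{2.} In the strip $|\Im u|\le|\mu|+1$ we have
\begin{equation}\label{strip}
\psi(u)=(u-\ii\mu)^2/2+O(1),\qquad\chi(u)=-\ii\delta u+O(1).
\end{equation}
By Rouch\'e's theorem, for real $w\ge w_0$ with $w_0$ large, the equation $\psi(u)=w$ has exactly one root $u_\pm(w)$ in each of the discs $|u-\ii\mu\mp\sqrt{2w}|<1$. These roots are simple and depend analytically on $w$.

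In the two far ends of the strip, $\Re\psi(u)\ge(\Re u)^2/4\ge1$. There the integrand of $I(s)$ is holomorphic and decays like a Gaussian. By Cauchy's theorem we can move the two ends of the contour onto the curves $u_\pm(w)$, $w\ge w_0$, joining these to the real axis by vertical segments. The substitution $w=\psi(u)$ then gives
\[
0=\int e^{-sw}\,m(dw)+\int_{w_0}^\infty e^{-sw}b(w)\,dw,\qquad
b(w):=\LL_G'(w)\big[\chi(u_+(w))-\chi(u_-(w))\big].
\]
Here $m$ comes from the bounded part of the contour. It is a finite complex measure supported in $\{\Re w\ge0,\ |w|\le r_0\}$ for some $r_0\ge w_0$. Multiplying by $e^{(s-1)z}$ with $\Re z<0$ and integrating over $s\ge1$, we obtain
\[
\int_{w_0}^\infty\frac{e^{-w}b(w)}{w-z}\,dw=-\int\frac{e^{-w}}{w-z}\,m(dw).
\]
This identity extends analytically to the connected set $\{|z|>r_0\}\setminus(0,\infty)$. Its right-hand side has no jump across $(r_0,\infty)$. By the Stieltjes inversion formula, $b(w)=0$ for $w>r_0$. Since $\LL_G'(w)<0$, it follows that
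\[
\chi(u_+(w))=\chi(u_-(w)),\qquad w>r_0 .
\]
By \eqref{strip} this forces $\delta=0$, so $\chi$ is bounded on $\R$.

Apply Lemma~\ref{lem:common} to the tame function $\lambda\mapsto\chi(-\ii\lambda)$, with $a_1=\ii u_+$ and $a_2=\ii u_-$ on a small disc around a large real $w$. We get $\chi(-\ii\lambda)=F_2(H(\lambda))$, where $F_2$ is bounded on the curve $\{H(\ii y):y\ge0\}$. By Lemma~\ref{lem:curves}, $F_2$ is constant. Then $\chi\equiv\chi(0)=0$, a contradiction. Thus $A$ is positive definite.

\textbf{3.} Every Laplace transform $\LL_{\widetilde G}$ is $1$-Lipschitz on $\{\Re w\ge1/2\}$, so $|D_n(\theta)-D_n(\theta')|\le\|\psi_\theta-\psi_{\theta'}\|$. Conditioning on the clock gives
\[
\E D_n(\theta_0)^2\le\E\|\phi_n-\LL_{G_n}\circ\psi\|^2\le1/n .
\]
Hence, with probability tending to one, $\Theta_n$ contains the ball $\{|\theta-\theta_0|\le n^{-1/3}\}$. On the other hand, $\sup_{\Theta_n}D_n\le\|\phi_n-\phi_X\|+n^{-1/4}\to0$ almost surely. The map $\theta\mapsto(\mu_\theta,x^2\nu_\theta)$ is continuous and injective on the compact set $\Theta$. The statement proved under \eqref{fit} therefore gives $\sup_{\theta\in\Theta_n}|\theta-\theta_0|\to0$ almost surely.

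\textbf{4.} Put $Z_n=W_n(\theta_0,\cdot)$. Given the clock, its summands are independent and bounded, and they are centred by \eqref{bridge}. So $\|Z_n\|=O_P(n^{-1/2})$. The conditional variance of $\nabla_\theta W_n(\theta_0,s)$ is $O(1/n)$. By (S), its conditional mean converges to $J(s)$, since $t\mapsto\E f(L_t)$ is bounded and continuous for bounded continuous $f$. Together with Step 1, this yields
\begin{equation}\label{lin}
\big\|W_n(\theta,\cdot)-Z_n-(\theta-\theta_0)^\top J\big\|\le o_P(1)\,|\theta-\theta_0|\quad\text{uniformly in }\theta\in\Theta_n .
\end{equation}
With probability tending to one, $\|W_n(\widehat\theta_n,\cdot)\|\le\|Z_n\|$. As $A$ is positive definite, \eqref{lin} gives $\widehat\theta_n-\theta_0=O_P(n^{-1/2})$.

The quadratic function $\|Z_n+(\theta-\theta_0)^\top J\|^2$ is minimized at
\[
\theta_n^*=\theta_0-A^{-1}\,\frac1n\sum_{k=1}^n\zeta(X_k)=\theta_0+O_P(n^{-1/2}),
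\]
which lies in $\Theta_n$ with probability tending to one. The inequality $\|W_n(\widehat\theta_n,\cdot)\|^2\le\|W_n(\theta_n^*,\cdot)\|^2$ and \eqref{lin} now give $(\widehat\theta_n-\theta_n^*)^\top A(\widehat\theta_n-\theta_n^*)=o_P(1/n)$. Given the clock, the vectors $\zeta(X_k)$ are independent, bounded and centred, and their average covariance converges to $B$ by (S). Lindeberg's theorem, applied conditionally, finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:g}}

\textbf{1.} Let $z=\gamma+\ii v$ and $U=U_n$. In the right half-plane, $|w^{-z}|\le|w|^{-\gamma}e^{\pi|v|/2}$. The exponent $\psi$ has a zero of order one or two at the origin, so $|\psi|^{-\gamma}|\psi'|\le Cu^{-\gamma}$ on $(0,1]$. For $u\ge1$ we have $|\psi|^{-\gamma}|\psi'|\le Cu^{1-2\gamma}$ and
\[
|\phi_X(u)|\le\E e^{-\xi u^2/2}\le Cu^{-2(1-\gamma_0)} .
\]
By Cauchy's theorem, $\int_0^\infty e^{-t\psi}\psi^{-z}\psi'\,du=t^{z-1}\Gamma(1-z)$ for $t>0$. The bounds above justify integrating this with respect to $G$, which proves \eqref{mellin}. They also show that restricting the integral in \eqref{mellin} to $[1/U,U]$ changes it by at most
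\[
Ce^{\pi|v|/2}\big(U^{-(1-\gamma)}+U^{-2(\gamma-\gamma_0)}\big)\le Ce^{\pi|v|/2}n^{-\eta}.
\]

\textbf{2.} On $[1/U,U]$, both $\psi$ and $\widehat\psi$ take values in $\{\Re w\ge U^{-2}/2\}$. For $\widehat\theta_n$ near $\theta_0$ we have there
\[
|\psi'|+|\widehat\psi'|\le CU,\qquad|\widehat\psi-\psi|+|\widehat\psi'-\psi'|\le CU|\widehat\theta_n-\theta_0| .
\]
Consequently,
\[
\big|\phi_n\widehat\psi^{-z}\widehat\psi'-\phi_X\psi^{-z}\psi'\big|\le C(1+|v|)e^{\pi|v|/2}U^6\big(|\phi_n-\phi_X|+|\widehat\theta_n-\theta_0|\big).
\]
We have $\E|\phi_n(u)-\phi_X(u)|\le n^{-1/2}$ and $U^7n^{-1/2}=n^{-1/16}\le n^{-\eta}$. By Theorem~\ref{thm:clt}, the integral of the right-hand side over $[1/U,U]$ is $(1+|v|)e^{\pi|v|/2}O_P(n^{-\eta})$, uniformly in $v$.

\textbf{3.} Stirling's formula gives $1/|\Gamma(1-z)|\le C(1+|v|)e^{\pi|v|/2}$. By Mellin inversion, the frequencies $|v|\le V_n$ therefore contribute at most
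\[
(1+V_n)^3e^{\pi V_n}\,O_P(n^{-\eta})=O_P(e^{4V_n}n^{-\eta})=O_P(n^{-\eta/2})
\]
to $\sup_{x>0}x^\gamma|\widehat g_n(x)-g(x)|$. The frequencies $|v|>V_n$ contribute at most the integral in the statement. \qed

\end{document}
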